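# Damped Teachers: The Value of Feedback in Requential Coding with SGD Students

Claude

*Autonomous unpublished manuscript*

## Abstract

A requential code describes a model through the corrections that a teacher makes to the model's own samples. Qiu et al. leave open how much a better teacher could save, and whether information the student forgets can be removed from the code. We determine the possible saving for weight-averaged SGD students in two settings, measuring length by the cumulative teacher–student KL divergence. It depends on whether the teacher observes the student.

In linear Gaussian models with power-law spectra, we find the optimal code length up to constants in three cases: a fixed averaging schedule, tuned hyperparameters without feedback, and tuned hyperparameters with feedback. For slowly decaying targets the three exponents differ, for example $\varepsilon^{-3}$, $\varepsilon^{-5/2}$ and $\varepsilon^{-2}$ at excess loss $\varepsilon$. The last is optimal among all compressors. It is attained by a *damped teacher*, which leads the student only a small fraction of the way toward a model trained on real data.

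In regular nonlinear models of fixed dimension, with decaying step sizes, we find the exact leading constants for long training runs. With the averaging schedule of Qiu et al., their smoothed teacher costs $75.4$ times the information-theoretic minimum, the best teacher without feedback costs $50.3$ times, and the damped teacher attains the minimum at the same loss.

## 1 Introduction

A short code for a model is evidence about what the model has learned. That evidence is useful only if the bits go to learning rather than to accidents of the training procedure. Requential coding [1] removes two large costs unrelated to learning, the parameter count and the entropy of the data. A student trains on samples from a teacher, and the code pays only for the divergence between the two.

However, a third cost remains. Each synthetic batch pushes the student in a random direction. A teacher prepared in advance cannot follow this motion, so the code is charged for it until later batches wash it out. Qiu et al. [1] find that periodically resetting the teacher to the student shortens the code. They expect further gains from better teachers, and they single out the removal of forgotten information as an open problem.

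We introduce the *damped teacher*, whose weights interpolate between the current student and a model trained on real data. The interpolation weight equals the fraction of elapsed training over which the student averages its iterates, which is $1\%$ in [1]. This teacher accepts most of the student's fluctuations and corrects them slowly, so the student's own noise does much of the work of reaching the target (Section 3).

In two settings, we prove that this teacher is optimal and that teachers without feedback fall short. In linear Gaussian models, a fixed averaging schedule forces every teacher to pay for the squared $\ell_2$ norm of the learned weights. Tuning the student still leaves teachers without feedback paying for the $\ell_1$ norm of the large weights. For power-law problems, a tuned student with the damped teacher pays only for the *number* of learned weights (Section 4.1). In regular nonlinear models of fixed dimension, damping asymptotically removes more than $98\%$ of the smoothed teacher's code at the $1\%$ schedule, and no compressor can improve the leading term further (Section 4.2).

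## 2 Background

We review the code, the student, and the earlier ideas that we use. All lengths and divergences are in nats.

**Requential Coding.** At step $t$, a batch $X_t$ with the teacher's law $Q_t$ is communicated using the student $P_t$ as reference, and the student trains on it. Relative entropy coding [2] does this in about $\mathrm{KL}(Q_t\|P_t)$ nats. We study the expectation of the quantity reported in the experiments of [1],

$$
L=\sum_{t=0}^{T-1}\mathbb E\,\mathrm{KL}(Q_t\|P_t).
$$

Qiu et al. use a teacher trained on real data, optionally with weight averaging (*smoothing*) and periodic resets (*iso-loss projection*). Finzi et al. [3] relate the code of a static teacher, approximately, to the area above the final loss.

**The Averaged Student.** The student has raw weights $\theta_t$ and averaged weights $\bar\theta_t$, with $\bar\theta_0=\theta_0$. For batches of $B\ge1$ samples,

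$$
\theta_{t+1}=\theta_t+\frac{\eta_t}{B}\nabla\ln P_{\theta_t}(X_t),\qquad
\bar\theta_{t+1}=(1-\gamma_t)\bar\theta_t+\gamma_t\theta_{t+1},\qquad
\gamma_t=1-e^{-1/(\alpha(t+1))}. \tag{1}
$$

The averaged model $P_t=P_{\bar\theta_t}$ is both the coding reference and the output. Its window covers about $\alpha t$ steps, and $\alpha=0$ means no averaging. This is the student of [1], with SGD in place of Adam. They take $\alpha=0.01$.

**Control and Feedback.** Steering a process to a given final law at least relative entropy is a classical problem, solved by reweighting its endpoint [4]. Feedback has long been used to simplify communication [5], and teachers that observe an SGD learner can speed up its convergence [6]. Interpolating between student and teacher has also been proposed for distillation [7]. Our concern is the effect of feedback on code length.

**Learning Rates and Coding Rates.** Linear models with power-law spectra are a standard setting for scaling laws [8]. In regular $d$-parameter models the optimal coding cost is $\frac d2\ln T$ [9], although plug-in codes can have a different coefficient [10]. Our nonlinear analysis adapts the linearization of Polyak and Juditsky [11] to data chosen by an arbitrary teacher.

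## 3 Damped Teachers

Let $\mathcal G$ denote what the teacher knows in advance: the real data, its private randomness, and possibly the true distribution. Given $\mathcal G$ and $X_0,\dots,X_{t-1}$, the next batch has law $Q_t$, which may be any distribution on batches. We call the teacher **blind** if every $Q_t$ is determined by $\mathcal G$. Any precomputed sequence of checkpoints is blind, with or without smoothing. Iso-loss projection uses feedback.

**Code Length.** Let $\mathbf Q$ be the law of the synthetic sequence given $\mathcal G$. Let $\mathbf P$ be its law under *self-training*, where $Q_t=P_t$. The chain rule gives

$$
L=\mathbb E\,\mathrm{KL}(\mathbf Q\|\mathbf P)\ \ge\ I(\mathcal G;X_0,\dots,X_{T-1}). \tag{2}
$$

Our runs have many cheap steps, so a constant overhead per step would matter. We avoid it by making one relative entropy coding call for the whole sequence. The bound of [2], in the form of [1, Appendix A], then gives a prefix-free code of expected length at most $L+2\ln(1+L)+O(1)$. The decoder runs self-training once, using the selected seed.

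**Forgotten Information.** The classical reweighting argument [4] identifies the removable part of $L$.

**Proposition 1.** *Let $\mathbf Q_T$ and $\mathbf P_T$ be the laws of $\bar\theta_T$ under $\mathbf Q$ and $\mathbf P$. Among teachers that produce the same $\mathbf Q_T$, the least code length is $\mathbb E\,\mathrm{KL}(\mathbf Q_T\|\mathbf P_T)$.*

*Proof.* Data processing gives the lower bound. When it is finite, reweight $\mathbf P$ by $(d\mathbf Q_T/d\mathbf P_T)(\bar\theta_T)$ and use the successive conditional laws as teachers. ∎

Thus forgetting can be exploited through the choice of teacher alone. The proposition does not say how much this saves or whether feedback is needed, and its teacher is generally intractable.

**How to Damp the Teacher.** Train a *guide* $\psi$ on real data, and set

$$
Q_t=P_{\phi_t},\qquad \phi_t=\bar\theta_t+\rho\,(\psi-\bar\theta_t). \tag{3}
$$

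The choice $\rho=1$ is ordinary distillation. The **damped teacher** takes $\rho=\alpha$.

To motivate this choice, consider a direction that the raw weights learn quickly. The average receives noise with gain $1/(\alpha t)$ and is pulled toward the guide with gain $m/t$, where $m=\rho/\alpha$. The resulting fluctuations cost about $\frac{m^2}{2m-1}\cdot\frac1{2t}$ nats per step, which is least at $m=1$.

**Runtime.** Evaluating $L$ requires one extra interpolation of weights per step. As in [1], finding the message itself can take exponential time. Our results concern its length.

## 4 Understanding the Limits of Teacher Design

### 4.1 Feedback Improves the Scaling Exponent in Linear Models

Let one sample have law $P_\theta=\mathcal N(\Lambda^{1/2}\theta,I_d)$, where $\Lambda=\operatorname{diag}(\lambda_i)$ is positive definite. The excess loss relative to a target $\theta^\star$ is $\frac12\sum_i\lambda_i(\theta_i-\theta_i^\star)^2$. The student follows (1) from $\theta_0=0$, with a constant step size satisfying $\eta\max_i\lambda_i\le\frac12$ and with $\alpha\in[0,1]$.

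**Theorem 2 (Norm bounds).** *In this model, put*

$$
z_i=\sqrt{B/\eta}\;\big|\mathbb E\,\bar\theta_{T,i}\big|,\qquad M_i=\min\{\eta\lambda_iT,\ 1/\alpha\}.
$$

*Every teacher satisfies*

$$
L\ \ge\ \frac14\sum_i\frac{z_i^2}{M_i}\ \ge\ \frac\alpha4\sum_i z_i^2. \tag{4}
$$

*Every blind teacher also satisfies, for a universal constant $c>0$,*

$$
L\ \ge\ c\sum_i\min\{z_i,z_i^2\}. \tag{5}
$$

The number $M_i$ measures how often the student forgets coordinate $i$ in the later part of training. Frequent forgetting makes the student easier to move, at cost $z_i^2/M_i$. A blind teacher also pays a constant each time the student forgets, which costs order $M_i$. Balancing the two gives (5), which involves neither $\alpha$ nor $T$.

For power-law problems both bounds are tight, and feedback escapes the second.

**Theorem 3 (Three exponents).** *Fix $a>1$ and $1<b<a+1$. Let $\lambda_i=i^{-a}$ and $\theta_i^\star=\pm i^{(a-b)/2}$, with independent uniform signs unknown to the decoder. Put*

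$$
K=\varepsilon^{-1/(b-1)},\qquad \nu=\max\{a-b,0\},
$$

*and let $d\ge K$. Minimize $L$ over the teacher and over $\eta\le\frac12$, $B$ and $T$, subject to expected excess loss at most $\varepsilon$. As $\varepsilon\to0$, with constants independent of $d$, the infimum is as follows.*

| Averaging parameter | Teachers allowed | Optimal code length |
|---|---|---|
| fixed $\alpha\in(0,1]$ | all | $\Theta(K^{1+\nu})$ |
| optimized over $[0,1]$ | blind | $\Theta(K^{1+\nu/2})$ |
| optimized over $[0,1]$ | all | $\Theta(K)$ |

*The damped teacher with $\alpha\asymp K^{-\nu}$ attains the last row. All three upper bounds use a guide trained on $O(K^{\max\{a,b\}})$ real samples. Every prefix-free code for a parameter vector with this expected loss has expected length $\Omega(K)$, even with shared randomness.*

The rows separate exactly when $b<a$, the regime called hard in the analysis of one-pass SGD [12]. For $a=2$ and $b=3/2$ they are $\varepsilon^{-3}$, $\varepsilon^{-5/2}$ and $\varepsilon^{-2}$. The first row covers iso-loss projection and every other teacher at $\alpha=0.01$. In the hard regime, reaching the compression limit therefore takes both a shorter window and feedback.

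The shorter code uses $T=O(K^{a+\nu})$ synthetic steps, compared with $O(K^a)$ for the first row. These steps are necessary: when $b<a$, the proof also shows that every teacher reaching loss $\varepsilon$ has $LT=\Omega(K^{1+a+\nu})$.

### 4.2 Most of the Code Is Removable in Regular Models

We now allow nonlinear models and hold the student fixed. We treat a batch as one sample, absorbing $B$ into the step size.

**Regularity Assumptions.** Batches take values in a finite set. Parameters lie in a compact convex set $\Theta\subset\mathbb R^d$, and $\ln P_\theta(x)$ is $C^3$ on a neighborhood of $\Theta$. For some $\mu>0$,

$$
\big\langle \mathbb E_{X\sim P_\phi}\nabla\ln P_\theta(X),\ \phi-\theta\big\rangle\ge\mu|\phi-\theta|^2
\qquad(\theta,\phi\in\Theta). \tag{6}
$$

Real batches are i.i.d. from $P_{\theta^\star}$, with $\theta^\star$ in the interior of $\Theta$. The raw update in (1) is projected onto $\Theta$ and uses $\eta_t=\eta(t+1)^{-r}$ with $\frac12<r\le\frac23$. The parameter $\alpha\in(0,1)$ is fixed.

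Condition (6) holds on a small ball around any point with nonsingular Fisher information. It also holds on any ball for an identifiable softmax output layer over fixed features.

Let $\psi_t$ be the averaged weights obtained by running the same algorithm on $t$ real batches. The smoothed teacher of [1] is (3) with $\rho=1$ and $\psi=\psi_t$. We compare it with three alternatives. Each alternative switches to the smoothed teacher at step $T_1=\lceil T/\ln T\rceil$, which equalizes the final losses.

**Theorem 4 (Exact constants).** *Under the regularity assumptions, put $A=1/(\alpha(2-\alpha))$. As $T\to\infty$, each teacher below has $L=(c+o(1))\frac d2\ln T$.*

| Teacher | $\rho$ | Guide | $c$ | $c$ at $\alpha=0.01$ |
|---|---|---|---|---|
| smoothed | $1$ | $\psi_t$ | $A\big(\frac32+\frac{\alpha^2}{2(2-\alpha)^2}\big)$ | $75.38$ |
| frozen | $1$ | $\psi_T$ | $A$ | $50.25$ |
| damped | $\alpha$ | $\psi_t$ | $2/(2-\alpha)$ | $1.005$ |
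| damped, frozen guide | $\alpha$ | $\psi_T$ | $1$ | $1$ |

*All four have the same asymptotic excess loss,*

$$
\mathbb E\,\mathrm{KL}(P_{\theta^\star}\|P_T)\sim A\Big(1+\frac{2}{(2-\alpha)^2}\Big)\frac d{2T}.
$$

*Conversely, suppose that the expected excess loss is $O(1/T)$.*

1. *At each interior $\theta^\star$, every blind teacher has $L\ge A\frac d2\ln T-O(\ln\ln T)$.*
2. *If $\theta^\star$ is uniform on a closed ball in the interior of $\Theta$, then every teacher, and every prefix-free code for a parameter in $\Theta$, has expected length at least $\frac d2\ln T-O(1)$.*

At $\alpha=0.01$, optimizing a blind teacher thus gains a factor of about $1.5$ over smoothing, even if the teacher knows $\theta^\star$. Feedback gains a further factor of about $50$, and nothing more is available. The blind coefficient depends on the averaging window, whereas the optimal coefficient depends only on the dimension.

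## 5 Discussion

In both settings, the damped teacher brings requential coding to the information-theoretic limit. The results also bear on the use of code length as a measure of learnable structure, since most of a blind teacher's code can be a charge for the student's averaging schedule.

The two separations have different strengths. In fixed dimension, taking $\alpha$ close to $1$ would also close the gap. In hard power-law problems, no choice of window, batch size, training length or step size in the stated range closes it.

Our theorems concern SGD. They do not cover Adam or singular nonlinear networks, and the factor $75$ is an asymptotic result, not a prediction for the transformers of [1]. We have not computed the constant of iso-loss projection in Theorem 4. Since (3) applies to any architecture, its effect on large models can be measured directly.

## References

[1] S. Qiu, M. Finzi, Y. Zheng, K. Zhang and A. G. Wilson. Requential coding: Pushing the limits of model compression with self-generated training data. arXiv:2607.11883, 2026.

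[2] C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.

[3] M. Finzi, S. Qiu, Y. Jiang, P. Izmailov, J. Z. Kolter and A. G. Wilson. From entropy to epiplexity: Rethinking information for computationally bounded intelligence. arXiv:2601.03220, 2026.

[4] H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, 1985.

[5] J. P. M. Schalkwijk and T. Kailath. A coding scheme for additive noise channels with feedback, I. *IEEE Trans. Inf. Theory*, 1966.

[6] W. Liu et al. Iterative machine teaching. *ICML*, 2017.

[7] M. Shing et al. TAID: Temporally adaptive interpolated distillation for efficient knowledge transfer in language models. *ICLR*, 2025.

[8] B. Bordelon, A. Atanasov and C. Pehlevan. A dynamical model of neural scaling laws. *ICML*, 2024.

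[9] J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Trans. Inf. Theory*, 1984.

[10] P. Grünwald and S. de Rooij. Asymptotic log-loss of prequential maximum likelihood codes. *COLT*, 2005.

[11] B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.

[12] L. Pillaud-Vivien, A. Rudi and F. Bach. Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. *NeurIPS*, 2018.

[13] K. L. Chung. On a stochastic approximation method. *Ann. Math. Statist.*, 1954.

## Appendix Outline

Appendix A bounds the response of a linear student to one batch and proves Theorems 2 and 3. Appendix B linearizes a regular student under an arbitrary teacher and proves Theorem 4. Throughout, $k=1/\alpha$, so that $\gamma_t\le k/(t+1)$.

## A Linear Models

### A.1 Response to One Batch

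Rescale the raw weights, averaged weights and target by $(B\Lambda)^{1/2}$, and call the results $x_t$, $e_t$ and $y$. Replace each batch by $\sqrt B$ times its mean, still denoted $X_t$. Under the student, $X_t\sim\mathcal N(e_t,I)$. This replacement can only decrease the KL divergence, and it preserves the divergence for teachers of the form $P_\phi$. The excess loss is $|e_T-y|^2/(2B)$.

In a coordinate with gain $g=\eta\lambda_i\le\frac12$, the raw update is $x_{t+1}=(1-g)x_t+gX_t$. For $\rho\in[0,1]$, consider the scalar system

$$
x_{t+1}=(1-g)x_t+g\big((1-\rho)e_t+\omega_t\big),\qquad
e_{t+1}=(1-\gamma_t)e_t+\gamma_tx_{t+1}. \tag{7}
$$

Let $f^\rho_{t,s}$ be the coefficient of $\omega_s$ in $e_t$, for $s<t$. Three cases arise:

- With $\rho=0$ and standard normal $\omega_t$, the system is self-training.
- With $\rho=1$ and $\omega_t=X_t$, it expresses the student in terms of its batches.
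- With $\rho=\alpha$ and standard normal $\omega_t$, it describes the damped student's displacement from a fixed guide.

Let $S_t$ be the value of $e_t$ when $\rho=\alpha$, $\omega\equiv0$ and $x_0=e_0=1$.

**Lemma 5.**

1. *We have $0\le f^\rho_{t,s}\le\min\{g,k/(s+1)\}$ and $\rho\sum_sf^\rho_{t,s}\le1$.*
2. *If $\alpha>0$ and $\tau=1+2k/g$, then $0\le S_t\le\tau/(t+\tau)$, and $f^\rho_{t,s}\le13k/t$ for all $\rho\ge\alpha$.*
3. *Suppose $M=\min\{gT,k\}\ge12$. Then $\sum_{t=s+1}^{T-1}(f^1_{t,s})^2\ge cM/T$ for $T/4\le s\le T/2$, with $c>0$ universal.*

*Proof.* **Part 1.** All coefficients in (7) are nonnegative. Without input, the maximum of a nonnegative state cannot increase. A unit input at step $s$ produces the state $(g,\gamma_sg)$, so $0\le f^\rho_{t,s}\le g$.

Let $\beta_{t,j}\in[0,1]$ be the value of $e_t$ when the system starts from $(x_j,e_j)=(0,1)$ without input. Separating out the direct contribution $g(1-g)^{j-s}$ to $x_{j+1}$ gives

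$$
f^\rho_{t,s}=\sum_{j=s}^{t-1}g(1-g)^{j-s}\,\gamma_j\,\beta_{t,j+1}. \tag{8}
$$

Hence $f^\rho_{t,s}\le k/(s+1)$. Under the constant input $\omega\equiv\rho$, the state $(1,1)$ is fixed and dominates the solution started from $(0,0)$. This gives $\rho\sum_sf^\rho_{t,s}\le1$.

**Part 2.** Responses decrease with $\rho$, so take $\rho=\alpha$. With $n=t+\tau$, define

$$
\hat e_t=\frac1n,\qquad \hat x_t=\frac1n-\frac{\alpha t}{n(n-1)}\ \ge\ \frac{\tau-1}{n(n-1)}.
$$

We check that this is a supersolution of (7) without input. The inequality for $e$ is

$$
\gamma_t(\hat e_{t+1}-\hat x_{t+1})\ge(1-\gamma_t)(\hat e_t-\hat e_{t+1}).
$$

It reduces to $\gamma_t/(1-\gamma_t)\ge k/(t+1)$, which holds because $e^v-1\ge v$. The inequality for $x$ follows from

$$
g\big(\hat x_t-(1-\alpha)\hat e_t\big)=\frac{2}{n(n-1)}\ \ge\ \frac{1+\alpha}{n(n+1)}\ \ge\ \hat x_t-\hat x_{t+1}.
$$

Comparison now gives $S_t\le\tau/(t+\tau)$ and $\beta_{t,j}\le(j+\tau)/(t+\tau)$.

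If $s+1\ge\tau$, then (8) gives $f^\alpha_{t,s}\le2k/t$. If $s+1<\tau$, then $\tau\ge5$ implies $\hat e_{s+1}\ge\hat x_{s+1}\ge1/(5\tau)$. Comparison from time $s+1$ gives $f^\alpha_{t,s}\le5g\tau/t\le13k/t$.

**Part 3.** Put $h=M/T\le\frac12$ and $\ell=\lceil1/h\rceil\le3/(2h)$. Consider $\ell\le t-s\le2\ell$, which implies $t\le3T/4$. For $\rho=1$ we have $\beta_{t,j+1}=\prod_{j<l<t}(1-\gamma_l)$.

If $h=g\le k/T$, then $(1-g)^{j-s}\ge4^{-3}$ throughout (8), and

$$
\sum_{j=s}^{t-1}\gamma_j\beta_{t,j+1}=1-\prod_{j=s}^{t-1}(1-\gamma_j)\ge1-e^{-1}.
$$

If $h=k/T<g$, then $\gamma_j\ge h/2$ and $\beta_{t,j+1}\ge e^{-12}$ throughout (8), and $\sum_jg(1-g)^{j-s}\ge1-e^{-1}$.

In either case, $f^1_{t,s}\ge c'h$ for at least $1/h$ values of $t$. ∎

### A.2 Proof of Theorem 2

Under self-training, the coordinates of $e_T$ are independent centered Gaussians. By Lemma 5(1), their variances satisfy

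$$
\sigma_i^2\le\sum_{t=1}^T\min\{g_i,k/t\}^2\le\min\{g_i^2T,\ 2g_ik\}\le2g_iM_i.
$$

Any law with mean $m$ has divergence at least $\sum_im_i^2/(2\sigma_i^2)$ from this Gaussian. Proposition 1 and Jensen's inequality give (4), since $(\mathbb Ee_{T,i})^2=g_iz_i^2$.

Now let the teacher be blind with $L<\infty$, and condition on $\mathcal G$. The batches are then independent. Write $m_{t,i}$ and $v_{t,i}$ for their coordinate means and variances. Subadditivity of entropy and the Gaussian maximum entropy bound give

$$
\mathrm{KL}\big(Q_t\,\|\,\mathcal N(e_t,I)\big)\ge\frac12\sum_i\big[(m_{t,i}-e_{t,i})^2+v_{t,i}-1-\ln v_{t,i}\big].
$$

Since $m_{t,i}$ is fixed, the expected square is at least

$$
\operatorname{Var}(e_{t,i})=\sum_{s<t}(f^1_{t,s})^2v_{s,i}.
$$

Put $q_{s,i}=\sum_{t=s+1}^{T-1}(f^1_{t,s})^2$. Summing over steps and minimizing over each variance bounds the conditional code length below by

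$$
\frac12\sum_{i,s}\big[(1+q_{s,i})v_{s,i}-1-\ln v_{s,i}\big]\ \ge\ \frac12\sum_{i,s}\ln(1+q_{s,i}).
$$

By Lemma 5(3), it follows that $L\ge c\sum_iM_i\mathbf 1\{M_i\ge12\}$.

Average this bound with (4). If $M_i\ge12$, use $M_i+z_i^2/M_i\ge2z_i$. Otherwise use $z_i^2/M_i\ge z_i^2/12$. This proves (5). ∎

### A.3 Proof of Theorem 3

Implied constants in this subsection depend only on $a$ and $b$.

**Lower Bounds.** Let $J=\lfloor\frac12(64\varepsilon)^{-1/(b-1)}\rfloor$, so that $J\asymp K$ and $2J\le d$. Call a coordinate $i\in(J,2J]$ of an estimate *bad* if its error is at least $|\theta^\star_i|/2$. Each bad coordinate adds at least $(2J)^{-b}/8$ to the loss. An estimate with expected excess loss at most $\varepsilon$ therefore has at most $J/4$ bad coordinates in expectation.

Every coordinate that is not bad has the correct sign. By Fano's inequality, the estimate has mutual information at least $J(\ln2-H(1/4))$ with the signs, where $H$ is binary entropy. This bounds the expected length of any prefix-free code, and it bounds $L$ by (2). All the lower bounds for $\nu=0$ follow, as does the last row in general.

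For $\nu>0$, apply the same count to $\mathbb E[\bar\theta_T\mid\theta^\star]$, whose loss is no larger by convexity. In expectation, at least $3J/4$ coordinates in $(J,2J]$ have $z_i^2\ge J^\nu/2$. Applying Theorem 2 conditionally on $\theta^\star$ gives $L\gtrsim\alpha K^{1+\nu}$ for every teacher and $L\gtrsim K^{1+\nu/2}$ for blind teachers. These coordinates also have $M_i\le J^{-a}T$, so (4) gives $LT\gtrsim K^{1+a+\nu}$.

**The Guide.** It suffices to reach loss $O(K^{1-b})$ and then replace $K$ by a constant multiple. Take

$$
\eta=\tfrac12,\qquad B=\lceil K^{\max\{b-a,0\}}\rceil,\qquad T=\lceil kK^a\rceil.
$$

Then $y_i^2=Bi^{-b}$ and $BK^{a-b}\asymp K^\nu$. Write $V^\rho_{i,t}=\sum_s(f^\rho_{t,s})^2$ for the response variance in coordinate $i$. Lemma 5 gives

$$
S_{i,T}\lesssim\min\{1,(i/K)^a\},\qquad \sum_{t<T}S_{i,t}^2\lesssim k\min\{i,K\}^a, \tag{9}
$$

$$
V^\alpha_{i,t}\lesssim\min\{g_i^2t,\ k^2/t\},\qquad V^1_{i,t}\lesssim\min\{g_i,\ k/t\}. \tag{10}
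$$

Train the guide by (1) on $\lceil K^a\rceil$ real batches, using averaging parameter $1$. Its error obeys (7) with $\rho=\alpha=1$. In rescaled coordinates, (9) and (10) show that the guide has bias $O(|y_i|\min\{1,(i/K)^a\})$ and variance $O(K^{-a}\min\{1,(K/i)^{2a}\})$ in coordinate $i$. Summing, and using $1<b<a+1$,

$$
\mathbb E|\psi-y|^2\lesssim BK^{1-b},\qquad \sum_i\min\{i,K\}^a\,\mathbb E\psi_i^2\lesssim K^{1+\nu}. \tag{11}
$$

**The Damped Teacher.** Given the guide, $e_{t,i}$ has mean $(1-S_{i,t})\psi_i$ and variance $V^\alpha_{i,t}$. Hence

$$
L=\frac{\alpha^2}2\sum_i\sum_{t<T}\big(S_{i,t}^2\,\mathbb E\psi_i^2+V^\alpha_{i,t}\big).
$$

By (9) and (11), the first term contributes $O(\alpha K^{1+\nu})$. By (10), the second contributes $O(1+\ln(K/i))$ for each $i\le K$ and $O((K/i)^{2a})$ for each $i>K$. Thus

$$
L\lesssim\alpha K^{1+\nu}+K.
$$

The conditional mean of the final error is $(1-S_{i,T})(\psi_i-y_i)-S_{i,T}y_i$, whose expected squared norm is $O(BK^{1-b})$. The final variances sum to $O(kK^{1-a})$. Taking $k=K^\nu$ gives loss $O(K^{1-b})$ and length $O(K)$.

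**A Blind Teacher.** Replace the student in (3) by its conditional mean. In rescaled coordinates,

$$
\phi_{t,i}=\big(1-(1-\alpha)S_{i,t}\big)\psi_i.
$$

This teacher is blind. By linearity, the student's conditional mean is unchanged and its variance becomes $V^1_{i,t}$. Therefore

$$
L=\frac12\sum_i\sum_{t<T}\big(\alpha^2S_{i,t}^2\,\mathbb E\psi_i^2+V^1_{i,t}\big).
$$

By (10), the variance term contributes $O(k(1+\ln(K/i)))$ for each $i\le K$ and $O(k(K/i)^a)$ for each $i>K$. Since $a>1$,

$$
L\lesssim\alpha K^{1+\nu}+K/\alpha.
$$

The final variances sum to $O(K^{1-a})$, so the loss is again $O(K^{1-b})$. A fixed $\alpha$ gives the first row, and $\alpha=K^{-\nu/2}$ gives the second. ∎

## B Regular Models

Constants may now depend on the model, $\eta$, $r$, $\alpha$ and the constant in the assumed $O(1/T)$ loss. They do not depend on $t$, $T$ or the teacher. They are uniform for $\theta^\star$ in a compact subset of the interior of $\Theta$.

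Let $\zeta(\theta,x)=\nabla\ln P_\theta(x)$, and let $F$ be the Fisher information at $\theta^\star$. Write $\langle u,v\rangle_F=u^\top Fv$, with norm $|\cdot|_F$, and write $\|\cdot\|_p$ for the $L^p$ norm. Integrating (6) along a segment gives

$$
\mathrm{KL}(P_{\theta^\star}\|P_\theta)\ge\tfrac\mu2|\theta-\theta^\star|^2, \tag{12}
$$

so $F$ is invertible. Define

$$
u_t=\theta_t-\theta^\star,\qquad e_t=\bar\theta_t-\theta^\star,\qquad \kappa_t=\mathbb E\,\mathrm{KL}(Q_t\|P_t),\qquad \xi(x)=F^{-1}\zeta(\theta^\star,x).
$$

We approximate $e_t$ by

$$
Z_t=\sum_{j<t}w_{j,t}\,\xi(X_j),\qquad w_{j,t}=\gamma_j\prod_{j<l<t}(1-\gamma_l).
$$

Since $k>1$ and $w_{j,t}\lesssim(j+1)^{k-1}/t^k$, we have

$$
\max_jw_{j,t}\lesssim\frac1t,\qquad \sum_jw_{j,t}\eta_j\lesssim\eta_t,\qquad \sum_jw_{j,t}^2=\frac At+O(t^{-2}). \tag{13}
$$

The last estimate follows from the recursion $q_{t+1}=(1-\gamma_t)^2q_t+\gamma_t^2$ for the sum of squares, and from $A=k^2/(2k-1)$.

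### B.1 Linearizing the Student

**Lemma 6.** *The following estimates hold for $1\le t\le T$.*

*(a) For any teacher with expected final excess loss $O(1/T)$,*

$$
\mathbb E|u_t|^2+\mathbb E|e_t|^2+\mathbb E|e_t-Z_t|\lesssim(1+L)\eta_t.
$$

*(b) For the four teachers of Theorem 4, and for training on real data (where $\phi_t=\theta^\star$),*

$$
\|u_t\|_4+\|e_t\|_4+\|\phi_t-\theta^\star\|_4\lesssim\sqrt{\eta_t},\qquad \|e_t-Z_t\|_2\lesssim\eta_t.
$$

*Proof.* Compactness handles any fixed number of initial steps.

**Moments in (a).** Put $y_t=\theta_t-\bar\theta_t$, so that $y_{t+1}=(1-\gamma_t)(\theta_{t+1}-\bar\theta_t)$. By Pinsker's inequality, the mean scores under $Q_t$ and $P_t$ differ by $O(\mathrm{KL}(Q_t\|P_t)^{1/2})$. Projection is nonexpansive, so (6) and Young's inequality give

$$
\mathbb E|y_{t+1}|^2\le(1-\mu\eta_t)\mathbb E|y_t|^2+C\eta_t\kappa_t+C\eta_t^2.
$$

We have $\eta_t/\eta_{t+1}=1+o(\eta_t)$. Thus $p_t=\mathbb E|y_t|^2/\eta_t$ eventually satisfies

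$$
p_{t+1}\le(1-\mu\eta_t/2)p_t+C\kappa_t+C\eta_t,
$$

which gives $p_t\lesssim1+L$. Working backward from time $T$ and using (12),

$$
\|e_t\|_2\le\|e_T\|_2+\sum_{j=t}^{T-1}\gamma_j\big(\|y_j\|_2+C\eta_j\big)\lesssim\sqrt{(1+L)\eta_t}.
$$

The same bound follows for $u_t=e_t+y_t$.

**Moments in (b).** Now put $y_t=\theta_t-\phi_t$. Except at the switch, $|\phi_{t+1}-\phi_t|\lesssim1/t\lesssim\eta_t^{3/2}$, because $r\le\frac23$. Hence

$$
|y_{t+1}|^2\le|y_t|^2+2\eta_t\langle\zeta(\theta_t,X_t),y_t\rangle+C\eta_t^{3/2}|y_t|+C\eta_t^2.
$$

Square this inequality, and apply (6) and Young's inequality:

$$
\mathbb E|y_{t+1}|^4\le(1-2\mu\eta_t)\mathbb E|y_t|^4+C\eta_t^3.
$$

It follows that $\|y_t\|_4\lesssim\sqrt{\eta_t}$. For training on real data, averaging gives $\|\psi_t-\theta^\star\|_4\lesssim\sqrt{\eta_t}$. For the coded student,

$$
e_{t+1}=(1-\rho\gamma_t)e_t+\gamma_t\big[\rho(\psi-\theta^\star)+\theta_{t+1}-\phi_t\big].
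$$

The bracket is $O(\sqrt{\eta_t})$ in $L^4$, and $\rho k\ge1>r/2$. So $\|e_t\|_4\lesssim\sqrt{\eta_t}$, and the bounds for $\phi_t$ and $u_t$ follow. At the switch, $\theta_t$, $\bar\theta_t$ and the new guide are all within $O(\sqrt{\eta_{T_1}})$ of $\theta^\star$ in $L^4$, so the argument restarts there.

**The Remainder.** Expand the score at $\theta^\star$, using $\mathbb E_{\theta^\star}\nabla\zeta(\theta^\star,X)=-F$:

$$
\frac{u_{j+1}-u_j}{\eta_j}=F\big(\xi(X_j)-u_j\big)+H_j+R_j.
$$

Here $H_j=\big(\nabla\zeta(\theta^\star,X_j)-\mathbb E_{Q_j}\nabla\zeta(\theta^\star,X)\big)u_j$ is a martingale difference, and

$$
|H_j|\lesssim|u_j|,\qquad |R_j|\lesssim|u_j|^2+\mathrm{TV}(Q_j,P_{\theta^\star})^2+\eta_j.
$$

The bound on $R_j$ includes the projection. It changes a step by $O(\eta_j)$, and for large $j$ it acts only when $|u_j|$ exceeds a positive constant. Solving for $u_{j+1}$ and averaging gives

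$$
e_t-Z_t=\sum_{j<t}w_{j,t}\Big[F^{-1}(H_j+R_j)+\big(I-\eta_j^{-1}F^{-1}\big)(u_{j+1}-u_j)\Big]+O(t^{-k}).
$$

In case (b), the martingale sum has $L^2$ norm $O(\sqrt{\eta_t/t})=O(\eta_t)$ by (13). The sum involving $R_j$ has $L^2$ norm $O(\eta_t)$. For the remaining sum, consecutive matrix coefficients differ by $O(w_{j,t}/((j+1)\eta_j))$. Summation by parts bounds its norm by a constant times

$$
t^{-k}+\frac{\|u_t\|_2}{t\eta_t}+\sum_{j<t}\frac{w_{j,t}\|u_j\|_2}{(j+1)\eta_j}\ \lesssim\ t^{-1+r/2}\ \lesssim\ \eta_t.
$$

In case (a), the martingale sum and the summation by parts gain a factor $\sqrt{1+L}$. Pinsker's inequality and (13) give

$$
\sum_jw_{j,t}\,\mathbb E\,\mathrm{TV}(Q_j,P_{\theta^\star})^2\lesssim\sum_jw_{j,t}\big(\kappa_j+\mathbb E|e_j|^2\big)\lesssim(1+L)\eta_t. \tag{14}
$$

So the sum involving $R_j$ is $O((1+L)\eta_t)$ in $L^1$. ∎

### B.2 The Lower Bounds in Theorem 4

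**Blind Teachers.** Put $W_t=Z_t-\mathbb E[Z_t\mid\mathcal G]$. The batches are independent given $\mathcal G$, and $\xi$ has covariance $F^{-1}$ under $P_{\theta^\star}$. By (13), (14) and Cauchy–Schwarz,

$$
\mathbb E|W_t|_F^2\ge\sum_jw_{j,t}^2\big(d-C\,\mathbb E\,\mathrm{TV}(Q_j,P_{\theta^\star})\big)\ge\frac{dA}t-\frac{C\sqrt{(1+L)\eta_t}}t. \tag{15}
$$

For bounded $v$, Taylor expansion gives

$$
\ln\mathbb E_{P_t}\,e^{\langle v,\xi\rangle_F}=\langle v,e_t\rangle_F+\tfrac12|v|_F^2+O\big(|v||e_t|^2+|v|^3\big).
$$

Apply the variational inequality $\mathrm{KL}(Q\|P)\ge\mathbb E_Qf-\ln\mathbb E_Pe^f$ with $f=-\langle W_t,\xi\rangle_F$:

$$
\mathrm{KL}(Q_t\|P_t)\ge-\langle W_t,\mathbb E_{Q_t}\xi\rangle_F+\langle W_t,e_t\rangle_F-\tfrac12|W_t|_F^2-C\big(|W_t||e_t|^2+|W_t|^3\big).
$$

Because the teacher is blind, the first term has mean zero. Also $\mathbb E\langle W_t,Z_t\rangle_F=\mathbb E|W_t|_F^2$. Therefore

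$$
\kappa_t\ge\tfrac12\mathbb E|W_t|_F^2-C\,\mathbb E\Big[|W_t|\big(|e_t-Z_t|+|e_t|^2\big)+|W_t|^3\Big].
$$

All variables here are bounded. By Hoeffding's inequality, $|W_t|\lesssim\sqrt{(\ln t)/t}$ outside an event of probability $t^{-2}$, for $t\ge2$. Lemma 6(a), (15) and $r>\frac12$ now give a fixed $\delta>0$ such that

$$
\kappa_t\ge\frac{dA}{2t}-C(1+L)\,t^{-1-\delta}.
$$

If $L>A\frac d2\ln T$, there is nothing to prove. Otherwise, summing over $(\ln T)^{1/\delta}\le t<T$ gives $L\ge A\frac d2\ln T-O(\ln\ln T)$.

**All Codes.** This part is the classical rate–distortion bound. Let $\hat\theta$ be the decoded parameter. By (12), $\mathbb E|\hat\theta-\theta^\star|^2=O(1/T)$. Writing $h$ for differential entropy, the Gaussian maximum entropy bound gives

$$
I(\theta^\star;\hat\theta)\ge h(\theta^\star)-h(\theta^\star-\hat\theta)\ge\tfrac d2\ln T-O(1).
$$

This bounds the expected length of a prefix-free code, and it bounds $L$ by (2). ∎

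### B.3 The Four Teachers

We use Chung's lemma [13] in the following form. If

$$
p_{t+1}=\Big(1-\frac{c_1+o(1)}t\Big)p_t+\frac{c_2+o(1)}{t^2},\qquad c_1>1,
$$

then $tp_t\to c_2/(c_1-1)$.

Let $Z'_t$ be the analogue of $Z_t$ formed from the real batches. Put $G_t=Z'_t$ when the guide is $\psi_t$, and $G_t=Z'_T$ when it is $\psi_T$. Under $P_{\phi_t}$,

$$
\xi(X_t)=\phi_t-\theta^\star+N_t+O(|\phi_t-\theta^\star|^2).
$$

Here $N_t$ is a martingale difference given all the real data, and $\mathbb E|N_t|_F^2=d+O(\sqrt{\eta_t})$. By (3) and Lemma 6(b),

$$
Z_{t+1}=(1-\rho\gamma_t)Z_t+\gamma_t\big(\rho G_t+N_t+O_{L^2}(\eta_t)\big).
$$

Put $m=\rho k\ge1$. Since $m>r$, we obtain $e_t=Y_t+U_t+O_{L^2}(\eta_t)$, where $Y_0=U_0=0$ and

$$
Y_{t+1}=(1-\rho\gamma_t)Y_t+\rho\gamma_tG_t,\qquad U_{t+1}=(1-\rho\gamma_t)U_t+\gamma_tN_t.
$$

The process $U_t$ is orthogonal to every function of the real data, including $G_t$ and $Y_t$. All three are $O(t^{-1/2})$ in $L^2$.

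Let $\Delta_t=\phi_t-\bar\theta_t$. Taylor expansion gives

$$
\mathrm{KL}(P_{\phi_t}\|P_t)=\tfrac12|\Delta_t|_F^2+O\big(|\Delta_t|^2(|e_t|+|\phi_t-\theta^\star|)\big).
$$

By Hölder's inequality with exponents $2,4,4$, the expected error is $O(t^{-1/2}\eta_t)=o(1/t)$. Consequently,

$$
\kappa_t=\frac{\rho^2}2\Big(\mathbb E|U_t|_F^2+\mathbb E|G_t-Y_t|_F^2\Big)+o(1/t). \tag{16}
$$

**Before the Switch.** Chung's lemma gives $\frac td\mathbb E|U_t|_F^2\to k^2/(2m-1)$.

With a frozen guide, $\mathbb E|G_t-Y_t|_F^2=O(1/T)$, which contributes $O(1)$ to $L$. The coefficient of $\frac d2\ln T$ is therefore $m^2/(2m-1)$. This equals $A$ when $m=k$, and $1$ when $m=1$.

With the moving guide, (13) gives $\frac td\mathbb E|G_t|_F^2\to A$. Two more applications of Chung's lemma give

$$
\frac td\,\mathbb E\langle Y_t,G_t\rangle_F\to\frac{mA}{m+k-1},\qquad
\frac td\,\mathbb E|Y_t|_F^2\to\frac{2m^2A}{(2m-1)(m+k-1)}. \tag{17}
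$$

Substituting into (16), the coefficient is

$$
\frac{m^2}{2m-1}+\rho^2A\left(1-\frac{2m(m-1)}{(2m-1)(m+k-1)}\right).
$$

For $m=k$, this is $A\big(\frac32+\frac1{2(2k-1)^2}\big)$. For $m=1$, it is $1+\alpha^2A=2/(2-\alpha)$. These are the remaining two entries of the table.

**After the Switch.** Equation (16) gives $\kappa_t=O(1/t)$, so the steps from $T_1$ to $T$ cost $O(\ln\ln T)$. The values of $Y$ and $U$ at time $T_1$ contribute

$$
O\big(T_1^{-1/2}(T_1/T)^k\big)=o(T^{-1/2})
$$

in $L^2$ at time $T$. All four teachers therefore have the limiting final second moments of the smoothed teacher. Taking $m=k$ in (17), and expanding the divergence as before,

$$
\mathbb E\,\mathrm{KL}(P_{\theta^\star}\|P_T)\sim\tfrac12\big(\mathbb E|U_T|_F^2+\mathbb E|Y_T|_F^2\big)\sim\frac{dA}{2T}\Big(1+\frac{2k^2}{(2k-1)^2}\Big).
$$

Since $k/(2k-1)=1/(2-\alpha)$, this completes the proof of Theorem 4. ∎
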